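\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bsX}{\boldsymbol{X}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\law}{\mathrm{Law}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\sym}{\mathrm{Sym}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\rmd}{\mathrm{d}}

\begin{document}
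\title{Unordered blocks versus independent samples:\\ a total variation criterion for block maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $m$ disjoint blocks of length $r$ from a stationary time series. We assume that the $\beta$-mixing coefficients decay faster than any power and that $r$ is at least some positive power of $n=mr$. We prove that the unordered block maxima are asymptotically an i.i.d.\ sample, in total variation, if and only if a truncated chi-square divergence from independence of two adjacent maxima tends to zero. No condition on the tails or on the clustering of extremes is needed. When the criterion holds, every permutation invariant procedure behaves as it does for independent blocks, even if the ordered sequence is asymptotically singular to an independent one. The criterion holds at all such block lengths for Gaussian series, for squared ARCH(1) series with Gaussian noise, and for regularly varying series recorded to a fixed number of significant digits. For a positive AR(1) series with Pareto noise of index $\alpha\geqslant 1/2$ it holds exactly when $r/n^{1/(1+2\alpha)}\to\infty$. The proof is based on an expansion of the joint law in chains of \textit{boundary clusters}. The expansion also gives a sufficient condition for cluster functionals in the Peak-over-Threshold framework.
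\end{abstract}

\tableofcontents

\section{Introduction}
Let $\bsX=\{\bsX_j,j\in\Zset\}$ be a stationary $\Rset^d$-valued time series. To draw inference on its extremes, one cuts $\bsX_1,\ldots,\bsX_n$ into $m=m_n$ blocks of length $r=r_n$ and keeps a summary $S_j$ of the $j$th block. In the block maxima framework the summary is
\begin{align}\label{eq:max}
M_j=\max_{(j-1)r<i\leqslant jr}X_i\;,
\end{align}
where $X_i$ is a real function of $\bsX_i$, for example its norm. In the Peak-over-Threshold (PoT) framework it is
\begin{align}\label{eq:pot}
H\big(u_n^{-1}(\bsX_{(j-1)r+1},\ldots,\bsX_{jr})\big)\;,
\end{align}
where $u_n$ is a high threshold and $H$ is a cluster functional.

Most of what is then computed ignores the order of $S_1,\ldots,S_m$. Examples are the disjoint blocks estimators of cluster indices, maximum likelihood and moment estimators, posterior distributions, goodness-of-fit statistics and the naive bootstrap. These procedures are calibrated as if the summaries were independent. Let $S_1^\dagger,\ldots,S_m^\dagger$ be i.i.d.\ copies of $S_1$. The largest error that such a calibration can cause is
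\begin{align}\label{eq:dn}
d_n=\sup_{B}\big|\pr\big((S_1,\ldots,S_m)\in B\big)-\pr\big((S_1^\dagger,\ldots,S_m^\dagger)\in B\big)\big|\;,
\end{align}
where $B$ runs over the measurable sets that are invariant under permutations of the coordinates. For block maxima, $d_n$ is the total variation distance between the two vectors of order statistics.

The existing theory justifies the calibration for one class of statistics at a time. Empirical processes of cluster functionals are treated in \cite{DR} and \cite[Chapter 10]{KS}. For block maxima, see \cite{BS14} for the empirical copula, \cite{BS18} for the Fr\'echet maximum likelihood estimator and \cite{CPR} for likelihood-based inference. If $S_j$ is the indicator of a rare event, the Stein--Chen method applies to the sum \cite{BHJ}. The standard tool that handles all statistics at once is to delete the ends of the blocks and couple what remains with independent blocks \cite{Berbee,Eberlein}. This requires that none of the $m$ deletions changes a summary. A deleted piece typically contains the block maximum with probability of order at least $1/r$, so for maxima the argument stops at $r\approx\sqrt n$.

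There is a real obstacle behind this restriction. Chen and Kulik \cite{CK} showed that a cluster of extremes lying across the border of two blocks, a \textit{boundary cluster}, can make exceedances in both blocks far more likely than under independence. Hence the independent blocks heuristic gives wrong answers in their expansions. Their estimate also implies that the ordered maxima can be asymptotically singular to an i.i.d.\ sequence when $r=o(n^{1/3})$; see Section~\ref{sec:ordered}.

\paragraph{The goal of the paper.} We determine when boundary clusters remain visible after the order of the blocks is forgotten. Suppose that the $\beta$-mixing coefficients decay faster than any power and that $r\geqslant n^\kappa$ for some $\kappa>0$. Let $\mu$ be the law of $M_1$, and let $p\cdot(\mu\otimes\mu)+\pi_s$ be the Lebesgue decomposition of the law of $(M_1,M_2)$. Our main result is that, for block maxima,
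\begin{align}\label{eq:criterion}
d_n\to0\quad\Longleftrightarrow\quad
\Delta_n:=\int\min\{(p-1)^2,\,m|p-1|\}\,\rmd(\mu\otimes\mu)+m\,\pi_s(\Rset^2)\to0\;.
\end{align}
The number of blocks enters only through the truncation, and does not multiply the term $(p-1)^2$. Thus the errors made at the $m-1$ boundaries do not add up. For this reason the criterion can hold for arbitrarily small $\kappa$.

\subsection{Probabilistic tools for unordered blocks}

\paragraph{Chains of boundary clusters.} We expand the law of $(S_1,\ldots,S_m)$ in the centred moments $T_k$ of $k$ consecutive summaries. Recursions of this type are classical for characteristic functions of sums of 1-dependent variables \cite{Heinrich}. Here they are applied to signed measures. The masses of the terms may have an exponentially large sum. Nevertheless, we show that changing each $T_k$ by a mass $o(1/m)$ changes the whole law by $o(1)$. This lets us discard long chains, mixing errors and very large values of the densities.

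\paragraph{Forgetting the order.} The terms of the expansion are degenerate kernels in the sense of Hoeffding \cite{Hoeffding}. Averaging a kernel of $s$ variables over permutations divides its $L^2$ norm by at least $\binom ms^{1/2}$. Every chain involves two or more blocks, and so this gain offsets the number of positions of the chains. Orthogonal expansions were used in a similar spirit in \cite{HNW}, for randomly permuted variables that are independent but not identically distributed.

\paragraph{Two blocks suffice for maxima.} A point at which a block attains its maximum cannot be near both ends of the block. It follows that the law of several consecutive maxima is dominated by products of laws of single maxima and of adjacent pairs. This reduces all chains to the case $k=2$.

\paragraph{Conclusion for blocks estimators.} Under the above assumptions on mixing and block length, $d_n\to0$ for every $\kappa>0$ in the following cases:
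\begin{itemize}
\item maxima of data recorded to a fixed unit, if all moments are finite, or to a fixed number of significant digits, if the tail is regularly varying;
\item exact maxima of Gaussian series and of squared ARCH(1) series with Gaussian noise;
\item PoT cluster functionals with finitely many values, if each non-zero value has probability of order $r\,\pr(|\bsX_0|>u_n)$.
\end{itemize}
Rounding is a common feature of block maxima data; see \cite{BD}. In all these cases, any limit theorem for a symmetric statistic of an i.i.d.\ sample from the law of $S_1$ holds for the time series as well. The conclusion is not automatic. For a positive AR(1) series with Pareto noise of index $\alpha\geqslant1/2$, it holds for exact maxima if and only if $r/n^{1/(1+2\alpha)}\to\infty$.

\subsection{Structure of the paper}
Section~\ref{sec:prel} sets out the assumptions and the truncated chi-square functional. Section~\ref{sec:boundary} introduces the measures that describe boundary clusters.

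The results are in Section~\ref{sec:main}. Theorem~\ref{thm:general} bounds $d_n$ for general summaries, and Theorem~\ref{thm:maxima} is the criterion \eqref{eq:criterion}. The later theorems of that section apply them.

The proofs come in three parts. Section~\ref{sec:proofs1} treats general summaries, Section~\ref{sec:proofs2} treats maxima, and Section~\ref{sec:proofs3} contains the computations for the examples.

\subsection{What is missing?}
For general summaries, such as multivariate maxima, we give a sufficient condition and a necessary one, but no characterization. Slow mixing and blocks shorter than every power of $n$ are not covered.

The comparison sample has the exact law of $S_1$. The approximation of that law by an extreme value distribution is a separate question of bias. Sliding blocks statistics are not symmetric functions of disjoint block summaries, and our results do not apply to them.

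\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
Write $\bsX_{i,j}=(\bsX_i,\ldots,\bsX_j)$ and $I_j=\{(j-1)r+1,\ldots,jr\}$. For a real sequence, $X_I^*=\max_{i\in I}X_i$, with $X^*_\emptyset=-\infty$, and $X^*_{i,j}=X^*_{\{i,\ldots,j\}}$.

Estimates are meant for large $n$. The positive constants $c,C$ do not depend on $n$ and may change from line to line. A quantity is \textit{negligible} if it is $O(n^{-K})$ for every $K$.

For a signed measure $\zeta$, $\|\zeta\|$ is the total mass of $|\zeta|$, so that $\dtv(P,Q)=\|P-Q\|/2$. We write $\zeta\preceq\zeta'$ if $\|(\zeta-\zeta')^+\|=O(n^{-3})$. This relation is preserved under marginalization, under sums with a bounded number of terms, and under finite tensor products of non-negative measures of bounded mass. The $k$-fold product of $\mu$ is $\mu^k$.

\subsection{Dependence assumptions}
Let $\beta_j$ be the total variation distance between the law of $(\bsX_{-\infty,0},\bsX_{j,\infty})$ and the product of its two marginals.

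\begin{hypothesis}\label{hyp}
The series $\bsX$ is stationary and $\beta_j=O(j^{-K})$ for every $K$. Moreover $n=mr$, with $m\geqslant2$ and $r\geqslant n^\kappa$ for some $\kappa>0$.
\end{hypothesis}

This assumption is in force throughout. We fix $\eta\in(0,1/10]$, as small as we please, and put
\[
\ell=\lceil r^\eta\rceil\;.
\]
Then $\beta_\ell$ is negligible. Suppose that $Y_1,\ldots,Y_s$ are functions of the observations in $s$ intervals at mutual distances at least $\ell$. Induction gives
\begin{align}\label{eq:mixing}
\dtv\Big(\law(Y_1,\ldots,Y_s),\bigotimes_{i=1}^s\law(Y_i)\Big)\leqslant(s-1)\beta_\ell\;.
\end{align}
In particular, up to an error $3\beta_\ell$, the observations in an interval are independent of all those at distance at least $\ell$ from it, on both sides jointly.

\subsection{Classes of summaries}
A summary is a variable $S_j=\Phi_n(\bsX_{(j-1)r+1,jr})$, where $\Phi_n$ is a measurable map into a standard Borel space $E=E_n$. We put
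\[
\mu=\law(S_1)\;,\qquad\pi=\law(S_1,S_2)\;,\qquad P_j=\law(S_1,\ldots,S_j)\;.
\]
\begin{definition}
The summary is \textit{stable} if there is a measurable function $S_1^\circ$ of $\bsX_{\ell+1,r-\ell}$ such that
$\varepsilon_n:=\pr(S_1\neq S_1^\circ)=O(n^{-\sigma})$ for some $\sigma>0$.
\end{definition}
The variables $S_j^\circ$ are obtained from $S_1^\circ$ by shifting. Two classes of summaries are of interest.
\begin{itemize}
\item \textbf{Block maxima.} Here $S_j=M_j$ is given by \eqref{eq:max}, with $X_i=h_n(\bsX_i)$ for an arbitrary measurable $h_n:\Rset^d\to\Rset$. This allows for rounding and censoring. The law of $X_0$ is $F$, and $\bar F(x)=\pr(X_0>x)$. Atoms are permitted.
\item \textbf{PoT summaries.} Here $S_j$ is given by \eqref{eq:pot}, and $w_n=\pr(|\bsX_0|>u_n)$ satisfies $rw_n\to0$ and $nw_n\to\infty$. The functional $H$ vanishes on strings with no entry of norm greater than $1$. On other strings it depends only on the stretch from the first such entry to the last.
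\end{itemize}

\begin{lemma}\label{lem:stable}
Block maxima are stable with $\varepsilon_n\leqslant C\ell/r$. PoT summaries are stable with $\varepsilon_n\leqslant2\ell w_n$.
\end{lemma}
\begin{proof}
Let $S_1^\circ$ be the same summary computed from $\bsX_{\ell+1,r-\ell}$. A PoT summary changes only if a deleted observation exceeds $u_n$.

For maxima, consider the windows $(r-(2i+1)\ell,r-2i\ell]$, $0\leqslant i<\lfloor r/(2\ell)\rfloor$. If $X^*_{r-\ell+1,r}>S_1^\circ$, then window $0$ has a strictly larger maximum than all the others. By \eqref{eq:mixing} and symmetry, this has probability at most $1/\lfloor r/(2\ell)\rfloor+r\beta_\ell$. The left end is treated likewise.
\end{proof}

\subsection{The truncated chi-square functional}
Let $\zeta$ be a finite signed measure on $E^k$ with Lebesgue decomposition $\zeta=z\mu^k+\zeta_s$. Define
\[
\cN(\zeta)=\int\min\{z^2,m|z|\}\,\rmd\mu^k+m\|\zeta_s\|\;.
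\]
The norm of $L^2(\mu^k)$ is denoted by $\|\cdot\|_2$.

\begin{lemma}\label{lem:N}
\begin{itemize}
\item[{\rm(i)}] One can write $\zeta=\zeta'+f\mu^k$ with $m\|\zeta'\|+\|f\|_2^2=\cN(\zeta)$. Hence, for every measurable $B$,
\begin{align}\label{eq:set}
|\zeta(B)|\leqslant\cN(\zeta)/m+\{\cN(\zeta)\mu^k(B)\}^{1/2}\;.
\end{align}
\item[{\rm(ii)}] If $|\zeta|\leqslant K\mu^k+\zeta'+f\mu^k$, with a constant $K\geqslant0$, a measure $\zeta'\geqslant0$ and a function $f\geqslant0$, then
\[
\cN(\zeta)\leqslant3K\|\zeta\|+3m\|\zeta'\|+9\|f\|_2^2\;.
\]
\end{itemize}
\end{lemma}
\begin{proof}
For (i), take $f=z\ind{|z|\leqslant m}$ and use the Cauchy--Schwarz inequality. For (ii), let $z'$ be the density of the absolutely continuous part of $\zeta'$. Almost everywhere $|z|\leqslant3\max\{K,z',f\}$, and therefore $\min\{z^2,m|z|\}\leqslant3K|z|+3mz'+9f^2$. Finally, $|\zeta_s|$ is bounded by the singular part of $\zeta'$.
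\end{proof}

\section{Boundary clusters}\label{sec:boundary}

\subsection{Chains of boundaries}
Let $\bar\delta_j=\delta_{S_j}-\mu$, a random signed measure of norm at most $2$. Define
\[
T_k=\esp[\bar\delta_1\otimes\cdots\otimes\bar\delta_k]\;,\qquad\Delta_{n,k}=\cN(T_k)\;,\qquad\Delta_n=\Delta_{n,2}\;.
\]
Thus $T_0=1$, $T_1=0$ and $T_2=\pi-\mu^2$, so $\Delta_n$ agrees with \eqref{eq:criterion}. For independent blocks all $T_k$, $k\geqslant1$, vanish. The next lemma says that long chains are rare, even when the past is included. It is proved in Section~\ref{sec:expansion}.

\begin{lemma}\label{lem:chain}
For a stable summary and fixed $k\geqslant1$, uniformly in $j\geqslant0$,
\[
\big\|\esp[\delta_{(S_1,\ldots,S_j)}\otimes\bar\delta_{j+1}\otimes\cdots\otimes\bar\delta_{j+k}]\big\|
\leqslant C\big(\varepsilon_n^{\lceil k/2\rceil}+\beta_\ell\big)\;.
\]
For $j=0$ this is a bound on $\|T_k\|$.
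\end{lemma}

\subsection{The boundary measure of block maxima}
Put $b=\lceil10/\kappa\rceil$ and $L=(b+1)\ell$. Let $M_j^-$ be the maximum of block $j$ without its last $L$ observations, and $M_j^+$ the maximum without its first $L$ observations. The \textit{boundary measure} is
\[
\rho=\pr\big((M_1,M_2)\in\cdot\;,\ M_1>M_1^-,\ M_2>M_2^+\big)\;.
\]
It is the part of $\pi$ on which both maxima occur only near the common border.

\begin{proposition}\label{prop:reduction}
Consider block maxima.
\begin{itemize}
\item[{\rm(i)}] For fixed $k\geqslant3$, we have $\Delta_{n,k}\leqslant C(\Delta_n+\ell^2/r^2)$ whenever $\Delta_n\leqslant1$.
\item[{\rm(ii)}] We have $\Delta_n\leqslant C(\cN(\rho)+\ell/r)$ and $\cN(\rho)\leqslant C(\Delta_n+\ell/r)$.
\end{itemize}
\end{proposition}
The proof is in Section~\ref{sec:pairs}.

\subsection{Boundary clusters in the ordered sequence}\label{sec:ordered}
The restriction to symmetric sets in \eqref{eq:dn} is essential. Let $\bsX$ be finitely dependent and regularly varying, with extremal index less than $1$. Put $X_i=|\bsX_i|$ and $A_j=\{M_j>u_n\}$. By \cite[Remark 2.2 and Corollary 5.3.2]{CK}, if $r^2w_n\to0$ then
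\[
\pr(A_1\cap A_2)\sim c\,w_n\quad\text{for some }c>0\;,\qquad\text{whereas}\qquad\pr(A_1)^2=o(w_n)\;.
\]
If $r=o(n^{1/3})$, we can choose $u_n$ so that also $mw_n\to\infty$. The number of $i\leqslant m/3$ for which $A_{3i-2}\cap A_{3i-1}$ occurs is then binomial, with mean of order $mw_n$. For independent blocks the mean is $o(mw_n)$. Hence $\dtv(P_m,\mu^m)\to1$.

The same is true after rounding upwards to a fixed number of significant digits, since $u_n$ can be taken on the grid. Yet for these rounded maxima $d_n\to0$, by Corollary~\ref{cor:rounded} below.

\section{Comparison with independent blocks}\label{sec:main}
Recall that Assumption~\ref{hyp} holds everywhere. The results of this section are arranged as follows.
\begin{itemize}
\item For a stable summary, finitely many $\Delta_{n,k}$ bound $d_n$ from above, and $\Delta_n$ bounds it from below. See Theorem~\ref{thm:general}.
\item For maxima, $\Delta_n$ alone decides. See Theorem~\ref{thm:maxima}.
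\item Theorems~\ref{thm:discrete} and~\ref{thm:smooth} verify the criterion for rounded and for exact data. Theorem~\ref{thm:ar} gives a sharp threshold in a case where it can fail.
\item Theorem~\ref{thm:pot} treats the PoT framework.
\end{itemize}

\subsection{General summaries}
\begin{theorem}\label{thm:general}
Consider a stable summary, and let $q=\max\{3,\lceil6/\sigma\rceil\}$. Then
\[
\frac{\Delta_n}{\Delta_n+C}-o(1)\;\leqslant\;d_n\;\leqslant\;C\max_{2\leqslant k<q}\Delta_{n,k}^{1/2}+Cn^{-2}\;.
\]
\end{theorem}
The upper bound is proved in Section~\ref{sec:symmetrization} and the lower bound in Section~\ref{sec:lower}.

\subsection{Block maxima: the criterion}
\begin{theorem}\label{thm:maxima}
For block maxima,
\[
\frac{\Delta_n}{\Delta_n+C}-o(1)\;\leqslant\;d_n\;\leqslant\;C\big(\Delta_n^{1/2}+r^{\eta-1}\big)\;.
\]
The conditions $d_n\to0$, $\Delta_n\to0$ and $\cN(\rho)\to0$ are equivalent. If $\Delta_n\to\infty$, then $d_n\to1$.
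\end{theorem}
\begin{proof}
By Lemma~\ref{lem:stable}, Theorem~\ref{thm:general} applies. The upper bound is trivial if $\Delta_n>1$, and otherwise it follows from Proposition~\ref{prop:reduction}(i). The statement on $\cN(\rho)$ follows from Proposition~\ref{prop:reduction}(ii).
\end{proof}

\begin{remark}
The theorem requires no domain of attraction, no extremal index and no anticlustering condition. The bound applies to every symmetric statistic, including randomized ones. The statistic need not be smooth, have moments, or be asymptotically normal.
\end{remark}

\begin{example}
Let $X_j=c_0\xi_j\vee c_1\xi_{j+1}$, with $c_0,c_1>0$ and i.i.d.\ unit Fr\'echet $\xi_j$. This is a case of the MMA(1) process used in \cite{CK}. Put $t=(c_0\wedge c_1)/(c_0\vee c_1)$. With probability $t/(t+2r)$, the variable $t\xi_{r+1}$ exceeds all $\xi_i$ with $1\leqslant i\leqslant2r+1$, $i\neq r+1$. On this event $c_0M_1=c_1M_2$, a relation that has probability zero under $\mu^2$. Thus $\Delta_n\geqslant cm/r$, and $d_n\to1$ when $r=o(\sqrt n)$.
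\end{example}

\subsection{Block maxima: finite precision}
\begin{theorem}\label{thm:discrete}
For block maxima and any set $V_n\subset\Rset$ with $N_n\geqslant1$ elements,
\[
d_n^2\leqslant C\big\{N_nr^{\eta-1}+m\,\pr(M_1\notin V_n)\big\}\;.
\]
\end{theorem}
\begin{corollary}\label{cor:rounded}
Let $X_i$ be obtained from a fixed real series satisfying Assumption~\ref{hyp} in one of the following ways.
\begin{itemize}
\item[{\rm(i)}] The series has finite moments of all orders and is rounded to multiples of a fixed unit.
\item[{\rm(ii)}] The series is non-negative with a regularly varying marginal tail of index $\alpha>0$, and is rounded to a fixed number of significant digits.
\end{itemize}
Then $d_n\to0$ for the block maxima, whatever the value of $\kappa>0$.
\end{corollary}
Both statements are proved in Section~\ref{sec:discrete}.

\subsection{Block maxima: exact values}
Here $X_i$ does not depend on $n$. We need pair densities, and we need each large value to have a fair chance of being a local maximum.

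\begin{hypothesis}\label{hyp:local}
The law $F$ is continuous. For each $k\geqslant1$, the pair $(X_0,X_k)$ has a density $c_k$ with respect to $F\otimes F$. There exist $c,\delta,t_0>0$ such that, for $F$-almost every $x$ with $\bar F(x)\leqslant t_0$,
\begin{align}\label{eq:local}
\pr(X^*_{-K,K}\leqslant x\mid X_0=x)\geqslant c\;,\qquad K=\lfloor\bar F(x)^{-\delta}\rfloor\;.
\end{align}
\end{hypothesis}

\begin{theorem}\label{thm:smooth}
Let Assumption~\ref{hyp:local} hold. Suppose that for every $\gamma>0$, as $t\downarrow0$,
\begin{align}\label{eq:copula}
\sup_{k\geqslant1}\iint c_k(x,y)^2\,\ind{\bar F(x),\bar F(y)\in[t,t_0]}\,F(\rmd x)F(\rmd y)=O(t^{-\gamma})\;.
\end{align}
Then $d_n=O(r^{\eta-1/2})$, whatever the value of $\kappa>0$. These conditions are satisfied by
\begin{itemize}
\item[{\rm(i)}] every non-degenerate Gaussian series that satisfies Assumption~\ref{hyp};
\item[{\rm(ii)}] the squares of a stationary ARCH(1) series with Gaussian noise.
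\end{itemize}
\end{theorem}

Condition \eqref{eq:copula} holds if $c_k(x,y)\leqslant C\{\bar F(x)\bar F(y)\}^{-1/2}$ in the upper tail, uniformly in $k$. As (ii) shows, it is compatible with clustering of extremes. It can fail when one large value nearly determines the next.

\begin{theorem}\label{thm:ar}
Let $X_j=aX_{j-1}+\xi_j$ be stationary, where $0<a<1$ and the $\xi_j$ are i.i.d.\ with $\pr(\xi_0>x)=x^{-\alpha}$, $x\geqslant1$. Assume $\alpha\geqslant1/2$. Then, for the block maxima,
\[
d_n\to0\quad\Longleftrightarrow\quad r/n^{1/(1+2\alpha)}\to\infty\;.
\]
If $r/n^{1/(1+2\alpha)}\to0$, then $d_n\to1$.
\end{theorem}
Thus every exponent in $(0,1/2]$ occurs as a threshold. The two theorems are proved in Sections~\ref{sec:density} and~\ref{sec:proofs3}.

\subsection{PoT framework}
\begin{theorem}\label{thm:pot}
Consider a PoT summary whose functional $H$ takes finitely many values. Assume that
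\begin{align}\label{eq:charged}
\liminf_{n\to\infty}\frac{\pr(S_1=v)}{rw_n}>0\qquad\text{for every non-zero value $v$ of $H$.}
\end{align}
Then $d_n=O(r^{\eta-1})$. That is, the numbers of blocks with the different values of $H$ are jointly multinomial, up to this error in total variation.
\end{theorem}
\begin{proof}
Every value of $H$, including $0$, has $\mu$-measure at least $crw_n$. Since $1/n\leqslant\ell w_n\leqslant1$, Lemmas~\ref{lem:stable} and~\ref{lem:chain} give $\|T_k\|\leqslant C(\ell w_n)^{k/2}$. Therefore
\[
\Delta_{n,k}\leqslant\|T_k\|^2(crw_n)^{-k}\leqslant C(\ell/r)^k\;.
\]
Apply Theorem~\ref{thm:general}.
\end{proof}

\begin{remark}
Suppose that $\bsX$ is regularly varying with cluster measure $\boldsymbol\nu^*$ and satisfies the anticlustering condition $\mathcal{AC}(r_n,u_n)$ of \cite{KS}. If $H$ is $\boldsymbol\nu^*$-a.e.\ continuous, the ratio in \eqref{eq:charged} converges to $\boldsymbol\nu^*(H=v)$ by \cite[Theorem 6.2.5]{KS}. So \eqref{eq:charged} asks that each non-zero value be produced by whole clusters. The stationary series and the piecewise stationary series of \cite{BZ,CK} then give asymptotically the same law to the counts. This holds in both the small and the large blocks scenarios of \cite{CK}.
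\end{remark}

\begin{example}
Condition \eqref{eq:charged} cannot be dropped. Let $X_j=\xi_j\vee\xi_{j+1}$ with i.i.d.\ unit Fr\'echet $\xi_j$, and let $H$ indicate that a block has exactly one exceedance. Only a boundary cluster produces this value. We have $\mu\{1\}\sim w_n$ and $\pi\{(1,1)\}\geqslant(1/2-o(1))w_n$. By \eqref{eq:set}, $\Delta_n\geqslant c\min\{1,mw_n\}$. Hence $d_n$ stays away from zero whenever $mw_n$ does.
\end{example}

\section{Proofs I - Expansion and symmetrization}\label{sec:proofs1}
In this section the summary is an arbitrary stable one.

\subsection{Expansion of the joint law}\label{sec:expansion}
\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $J=\{j+1,j+3,\ldots\}\cap\{j+1,\ldots,j+k\}$, so that $|J|=\lceil k/2\rceil$. For $i\in J$ write
\[
\bar\delta_i=\bar\delta_i^\circ+(\bar\delta_i-\bar\delta_i^\circ)\;,\qquad\bar\delta_i^\circ=\delta_{S_i^\circ}-\law(S_i^\circ)\;,
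\]
and expand the tensor product.

Consider a term that contains some $\bar\delta_i^\circ$. This factor has mean zero, and it depends on observations at distance more than $\ell$ from those in all other factors. By \eqref{eq:mixing}, the expectation of the term has norm at most $C\beta_\ell$.

One term remains. Since $\|\bar\delta_i-\bar\delta_i^\circ\|\leqslant2(\ind{S_i\neq S_i^\circ}+\varepsilon_n)$, its expectation has norm at most
\[
2^k\,\esp\prod_{i\in J}\big(\ind{S_i\neq S_i^\circ}+\varepsilon_n\big)\leqslant2^k(2\varepsilon_n)^{|J|}+C\beta_\ell\;.
\]
Here we used \eqref{eq:mixing} again, as no two blocks in $J$ are adjacent.
\end{proof}

A \textit{run} of a set $A\subset\Zset$ is a maximal interval of integers contained in $A$. Let $g_k\in L^1(\mu^k)$, $2\leqslant k<q$, be given, and put $g_0=1$ and $g_k=0$ for all other $k$. Define
\begin{align}\label{eq:Lambda}
g_A(x)=\prod_{B\text{ run of }A}g_{|B|}\big((x_i)_{i\in B}\big)\;,\qquad\Lambda_j=\sum_{A\subset\{1,\ldots,j\}}g_A\;,
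\end{align}
with $g_\emptyset=1$. The function $\Lambda_j$ need not be non-negative.

\begin{proposition}\label{prop:expansion}
There is a constant $C_0$ with the following property. If
\[
\tau:=\sum_{k=2}^{q-1}\|T_k-g_k\mu^k\|+C_0n^{-3}\leqslant\frac1{2m}\;,
\]
then $\|P_m-\Lambda_m\mu^m\|\leqslant2m\tau$.
\end{proposition}
\begin{proof}
Put $\widetilde T_k=g_k\mu^k$, $\widetilde P_j=\Lambda_j\mu^j$ and $P_0=\widetilde P_0=1$. Sort the sets $A$ by the length $k\geqslant0$ of the run ending at $j$. This gives
\begin{align}\label{eq:rec-tilde}
\widetilde P_j=\sum_{k=0}^{j-1}\widetilde P_{j-k-1}\otimes\mu\otimes\widetilde T_k+\widetilde T_j\;.
\end{align}

We show that $P_j$ nearly satisfies the same recursion. Let $s=j\wedge q$. Substitute $\delta_{S_i}=\mu+\bar\delta_i$ successively for $i=j,j-1,\ldots,j-s+1$, stopping at the first factor $\mu$. We obtain
\begin{align*}
\delta_{(S_1,\ldots,S_j)}={}&\sum_{k=0}^{s-1}\delta_{(S_1,\ldots,S_{j-k-1})}\otimes\mu\otimes\bar\delta_{j-k+1}\otimes\cdots\otimes\bar\delta_j\\
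&+\delta_{(S_1,\ldots,S_{j-s})}\otimes\bar\delta_{j-s+1}\otimes\cdots\otimes\bar\delta_j\;.
\end{align*}
The $k$th summand does not involve block $j-k$. By \eqref{eq:mixing}, its expectation is $P_{j-k-1}\otimes\mu\otimes T_k$ up to a negligible error. The expectation of the last term is $T_j$ if $j<q$. If $j\geqslant q$, it has norm $O(n^{-3})$, by Lemma~\ref{lem:chain} and the choice of $q$. For a suitable $C_0$ we therefore have
\begin{align}\label{eq:rec}
P_j=\sum_{k=0}^{j-1}P_{j-k-1}\otimes\mu\otimes\widetilde T_k+\widetilde T_j+R_j\;,\qquad\|R_j\|\leqslant\tau\;.
\end{align}

Subtract \eqref{eq:rec-tilde} from \eqref{eq:rec}. Induction on $j$ yields
\begin{align}\label{eq:duhamel}
P_j-\widetilde P_j=R_j+\sum_{i=1}^{j-1}R_i\otimes\mu\otimes\widetilde P_{j-i-1}\;.
\end{align}
Indeed, after the earlier identities are inserted, the factor that follows $R_i\otimes\mu$ is the right side of \eqref{eq:rec-tilde} with index $j-i-1$.

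Suppose that $j\leqslant m$ and $\|\widetilde P_i\|\leqslant2$ for all $i<j$. Then \eqref{eq:duhamel} gives $\|P_j-\widetilde P_j\|\leqslant2j\tau\leqslant1$. As $P_j$ is a probability measure, $\|\widetilde P_j\|\leqslant2$. A second induction finishes the proof.
\end{proof}

\subsection{Forgetting the order}\label{sec:symmetrization}
A function in $L^2(\mu^k)$ is \textit{degenerate} if its $\mu$-integral in each single variable vanishes. Let $\sym$ denote averaging over all permutations of the $m$ coordinates.

\begin{lemma}\label{lem:sym}
Suppose that the $g_k$, $2\leqslant k<q$, are degenerate and $\|g_k\|_2\leqslant\theta$, where $eq^2\theta\leqslant1/2$. Then, for every $m$,
\[
\|\sym\,\Lambda_m-1\|_2\leqslant2eq^2\theta\;.
\]
\end{lemma}
\begin{proof}
Let $A$ have $j\geqslant1$ runs and $s$ elements, with $g_A\neq0$. Then $2j\leqslant s\leqslant qj$. The function $g_A$ is degenerate in its $s$ variables, and $\|g_A\|_2\leqslant\theta^j$. Let $\bar g_A$ be its symmetrization in these variables. Then
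\[
\sym\,g_A=\binom ms^{-1}\sum_{|A'|=s}\bar g_A\big((x_i)_{i\in A'}\big)\;,
\]
where $A'\subset\{1,\ldots,m\}$. By degeneracy, the summands are orthogonal. Since $\binom ms\geqslant(m/s)^s$ and $s\leqslant m$,
\[
\|\sym\,g_A\|_2\leqslant\binom ms^{-1/2}\theta^j\leqslant\Big(\frac sm\Big)^{s/2}\theta^j\leqslant\Big(\frac sm\Big)^{j}\theta^j\leqslant\Big(\frac{qj\theta}m\Big)^j\;.
\]
A set with $j$ runs is determined by their starting points and lengths, so at most $(mq)^j/j!$ such sets contribute. Using $j^j/j!\leqslant e^j$, we get
\[
\|\sym\,\Lambda_m-1\|_2\leqslant\sum_{j\geqslant1}(eq^2\theta)^j\leqslant2eq^2\theta\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:general}]
Let $\theta^2=\max_{2\leqslant k<q}\Delta_{n,k}$. Since $d_n\leqslant1$, we may assume that $\theta$ is below a small constant. By Lemma~\ref{lem:N}(i), $T_k=\zeta_k+f_k\mu^k$ with $\|\zeta_k\|\leqslant\theta^2/m$ and $\|f_k\|_2\leqslant\theta$.

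Let $\Pi_i$ act on signed measures by integrating out the $i$th coordinate and putting $\mu$ in its place. Set $\Pi=\prod_{i=1}^k(\mathrm{Id}-\Pi_i)$. This operator has norm at most $2^k$ for $\|\cdot\|$, and $\Pi T_k=T_k$. On densities it is the orthogonal projection onto the degenerate functions. Define $g_k$ by $g_k\mu^k=\Pi(f_k\mu^k)$. Then $g_k$ is degenerate, and
\[
\|g_k\|_2\leqslant\theta\;,\qquad\|T_k-g_k\mu^k\|=\|\Pi\zeta_k\|\leqslant2^k\theta^2/m\;.
\]
Thus $m\tau\leqslant C(\theta^2+n^{-2})$, and Proposition~\ref{prop:expansion} and Lemma~\ref{lem:sym} both apply. For a permutation invariant set $B$ we have $\int_B\Lambda_m\,\rmd\mu^m=\int_B\sym\,\Lambda_m\,\rmd\mu^m$. Hence
\[
|P_m(B)-\mu^m(B)|\leqslant2m\tau+\|\sym\,\Lambda_m-1\|_2\leqslant C(\theta+n^{-2})\;.\qedhere
\]
\end{proof}

\subsection{A symmetric test for boundary clusters}\label{sec:lower}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:general}]
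Let $p$ be the density of the absolutely continuous part of $\pi$. Set $p=\infty$ on a $\mu^2$-null set that carries the singular part. Define
\[
\psi_0=\frac{p\wedge m}m\ind{p>4}\;,\qquad\Gamma=m\int\psi_0\,\rmd\pi\;.
\]
On $\{p\leqslant4\}$ we have $(p-1)^2\leqslant3|p-1|$. Hence, by Lemma~\ref{lem:chain},
\begin{align}\label{eq:Gamma}
\Delta_n\leqslant\Gamma+3\|T_2\|=\Gamma+o(1)\;.
\end{align}
Also $0\leqslant\psi_0\leqslant1$ and $m^2\|\psi_0\|_2^2\leqslant\Gamma$. Let
\[
\psi(x,y)=\psi_0(x,y)-\int\psi_0(x,\cdot)\,\rmd\mu-\int\psi_0(\cdot,y)\,\rmd\mu+\int\psi_0\,\rmd\mu^2\;.
\]
This function is degenerate, $|\psi|\leqslant2$ and $\|\psi\|_2\leqslant\|\psi_0\|_2$. Consider the symmetric statistic
\[
U=\sum_{1\leqslant i\neq j\leqslant m}\psi(S_i,S_j)\;.
\]
Its version $U^\dagger$ for independent blocks has mean $0$ and variance at most $2\Gamma$. Write $U=U_1+U_2$, where $U_1$ collects the terms with $|i-j|=1$. Let $\check\pi$ be the law of $(S_2,S_1)$.

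\textit{The mean.} By \eqref{eq:mixing}, $\esp U_2$ is negligible. Both $\pi$ and $\check\pi$ have marginals $\mu$, and $\pi-2\mu^2\geqslant\pi/2$ on $\{p>4\}$. Therefore
\[
\esp U_1=(m-1)\int\psi_0\,\rmd(\pi+\check\pi-2\mu^2)\geqslant\frac{m-1}2\int\psi_0\,\rmd\pi\geqslant\frac\Gamma4\;.
\]

\textit{The variance of $U_1$.} Clearly $\int\psi_0^2\,\rmd\pi\leqslant\Gamma/m$. Splitting according to whether $p(y,x)\leqslant m\vee4$ gives
\[
\int\psi_0^2\,\rmd\check\pi\leqslant(m\vee4)\|\psi_0\|_2^2+\pi(p>m\vee4)\leqslant C\Gamma/m\;.
\]
The other three terms in $\psi$ depend on at most one variable, and their second moments are at most $\|\psi_0\|_2^2$. So each summand of $U_1$ has second moment at most $C\Gamma/m$. Its covariances with all but a bounded number of the others are negligible. Thus $\var(U_1)\leqslant C\Gamma+o(1)$.

\textit{The variance of $U_2$.} Consider $\esp[\psi(S_i,S_j)\psi(S_{i'},S_{j'})]$ with $|i-j|\geqslant2$ and $|i'-j'|\geqslant2$. If one of the four indices is at distance at least $2$ from the other three, this is negligible, by \eqref{eq:mixing} and degeneracy. Otherwise each of $i',j'$ is within distance $1$ of $i$ or $j$. There are at most $36m^2$ such terms. By the Cauchy--Schwarz inequality and \eqref{eq:mixing}, each is at most $\|\psi\|_2^2$ up to a negligible error. Thus $\esp U_2^2\leqslant36\Gamma+o(1)$.

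\textit{Conclusion.} Let $P,Q$ be laws on $\Rset$ with variances at most $V$, whose means differ by $D>0$ and have midpoint $x_0$. Then
\[
D^2=\Big(\int(x-x_0)\,\rmd(P-Q)\Big)^2\leqslant\|P-Q\|\int(x-x_0)^2\,\rmd(P+Q)\leqslant\dtv(P,Q)\,(4V+D^2)\;.
\]
Apply this to the laws of $U$ and $U^\dagger$, whose distance is at most $d_n$. Along any subsequence on which $\Gamma$ is bounded away from zero, we get $d_n\geqslant\Gamma/(\Gamma+C)$ for large $n$, with $C$ independent of the subsequence. Together with \eqref{eq:Gamma}, this gives the claim there. Along a subsequence on which $\Gamma\to0$, we have $\Delta_n\to0$ and the claim is trivial.
\end{proof}

\section{Proofs II - Block maxima}\label{sec:proofs2}

\subsection{Filling a gap}
Let $x_n=\inf\{x:\bar F(x)\leqslant r^{-1/2}\}$. Then $\bar F(x_n)\leqslant r^{-1/2}\leqslant\pr(X_0\geqslant x_n)$. Looking at every $\ell$th observation and using \eqref{eq:mixing}, we get
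\begin{align}\label{eq:floor}
\pr(M_1^\pm<x_n)\leqslant(1-r^{-1/2})^{\lfloor r/(2\ell)\rfloor}+r\beta_\ell\;,
\end{align}
which is negligible.

To use mixing we must leave gaps between groups of observations. The next lemma shows that a gap can be filled again at the cost of a constant factor. The additive error is far smaller than the probability that the gap contains the maximum.

\begin{lemma}\label{lem:fill}
Let $I\subset\Zset$ be finite, and let $W$ be an interval of at most $(b+2)\ell$ integers. Suppose that a random element $Z$, a real variable $Y$ and an event $A$ are determined by the observations at distance more than $b\ell$ from $W$. Then
\[
\pr(Z\in\cdot\,,\ A,\ Y\geqslant x_n,\ X^*_{I\setminus W}\leqslant Y)\leqslant2\,\pr(Z\in\cdot\,,\ A,\ X^*_I\leqslant Y)+\zeta\;,
\]
where $\zeta$ is a measure of mass $O(n^{-4})$, uniformly in $I,W,Z,Y,A$.
\end{lemma}
\begin{proof}
For $0\leqslant i\leqslant b$, let $W_i$ be the set of integers within distance $i\ell$ of $W$. Put
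\[
B_i=A\cap\{Y\geqslant x_n,\ X^*_{I\setminus W_i}\leqslant Y\}\;,\qquad B_*=A\cap\{X^*_I\leqslant Y\}\;.
\]
Let $\zeta_i=\pr(Z\in\cdot\,,B_i)$ and $\zeta_*=\pr(Z\in\cdot\,,B_*)$. For $i<b$,
\[
B_i\subset B_*\cup\big(B_{i+1}\cap\{X^*_{W_i}>x_n\}\big)\;.
\]
Both $Z$ and $B_{i+1}$ are determined by observations outside $W_{i+1}$. Moreover, $\pr(X^*_{W_i}>x_n)\leqslant t:=(3b+2)\ell r^{-1/2}$. By \eqref{eq:mixing}, $\zeta_i\leqslant\zeta_*+t\zeta_{i+1}$ up to a measure of negligible mass. Iterating, we get $\zeta_0\leqslant(1-t)^{-1}\zeta_*+t^b\zeta_b$ up to such a measure. Finally $t=O(r^{-2/5})$, so $t\leqslant1/2$ and $t^b=O(n^{-4})$.
\end{proof}

\subsection{Reduction to two blocks}\label{sec:pairs}
A \textit{matching} $\mathsf M$ of $\{1,\ldots,k\}$ is a family, possibly empty, of disjoint pairs $\{j,j+1\}$. Let $\pi^{\mathsf M}$ be the product measure with a factor $\pi$ for each pair and a factor $\mu$ for each remaining index.

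\begin{lemma}\label{lem:domination}
For fixed $k$, we have $P_k\preceq C\sum_{\mathsf M}\pi^{\mathsf M}$. Furthermore, $\pi\preceq4\mu^2+\rho$.
\end{lemma}
\begin{proof}
Let $B_j^-$ be the event that no observation of block $j$, except possibly the last $\ell$, exceeds $M_j^-$. Define $B_j^+$ in the same way with the first $\ell$ observations and $M_j^+$. Then $\{M_j=M_j^\pm\}\subset B_j^\pm$.

Apply Lemma~\ref{lem:fill} with $I=I_1$, $Z=Y=M_1^\pm$, and $W$ the $\ell$ omitted indices. With \eqref{eq:floor}, it gives
\begin{align}\label{eq:single}
\pr(M_1^\pm\in\cdot\,,\ B_1^\pm)\preceq2\mu\;.
\end{align}
Next, apply it twice with $Z=(M_1^+,M_2^-)$. First fill the left end of block $1$, with $Y=M_1^+$ and $A=B_2^-$. Then fill the right end of block $2$, with $Y=M_2^-$ and $A=\{M_1=M_1^+\}$. This gives
\begin{align}\label{eq:double}
\pr\big((M_1^+,M_2^-)\in\cdot\,,\ B_1^+\cap B_2^-\big)\preceq4\pi\;.
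\end{align}

Since $r\geqslant2L$, we have $M_j=M_j^-\vee M_j^+$. Hence
\[
P_k\leqslant\sum_{\omega\in\{-,+\}^k}\pr\Big((M_j^{\omega_j})_{j\leqslant k}\in\cdot\,,\ \bigcap_{j\leqslant k}B_j^{\omega_j}\Big)\;.
\]
In the term $\omega$, the observations used in blocks $j$ and $j+1$ are separated by a gap of length $\ell$, unless $(\omega_j,\omega_{j+1})=(+,-)$. Two such exceptional pairs cannot overlap, so they form a matching. By \eqref{eq:mixing}, the term is, up to a negligible error, a product of measures of the forms \eqref{eq:single} and \eqref{eq:double}. This proves the first claim.

For the second, \eqref{eq:mixing} and \eqref{eq:single} give
\[
\pr\big((M_1,M_2)\in\cdot\,,\ M_1=M_1^-\big)\leqslant\pr\big((M_1^-,M_2)\in\cdot\,,\ B_1^-\big)\preceq2\mu^2\;.
\]
The same bound holds on $\{M_2=M_2^+\}$. The rest of $\pi$ is $\rho$.
\end{proof}

\begin{lemma}\label{lem:shift}
For every Borel set $B$, both $\rho\{(x,y):x\in B,\ y\leqslant x\}$ and $\rho\{(x,y):y\in B,\ x\leqslant y\}$ are at most $\mu(B)/\lfloor r/L\rfloor$.
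\end{lemma}
\begin{proof}
Consider the event that $X^*_{1,2r}\in B$ and that this maximum is first attained in $(r-L,r]$. Its probability bounds the first quantity. Shift the event to the left by $iL$, for $0\leqslant i<\lfloor r/L\rfloor$. The shifted event has the same probability. It implies that $M_1\in B$ and that $M_1$ is first attained within $I_1$ in the window $(r-(i+1)L,r-iL]$. These events are disjoint, which gives the first bound. The second follows by reversing time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
(i) Expanding $\bar\delta_j=\delta_{M_j}-\mu$ writes $T_k$ as a signed sum of $2^k$ measures. Each is obtained from $P_k$ by integrating out some coordinates and putting $\mu$ in their places. This operation maps any $\pi^{\mathsf M}$ to another measure of the same form. By Lemma~\ref{lem:domination},
\[
|T_k|\preceq C\sum_{\mathsf M}\pi^{\mathsf M}\;.
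\]
Lemma~\ref{lem:N}(i) gives $\pi\leqslant\mu^2+\zeta'+f\mu^2$, with $\zeta',f\geqslant0$ and $m\|\zeta'\|+\|f\|_2^2=\Delta_n\leqslant1$. Insert this bound in each $\pi^{\mathsf M}$ and expand. A term that contains $\zeta'$ has mass at most $\|\zeta'\|$. A term that contains $f$ but not $\zeta'$ has a density of $L^2$ norm at most $\|f\|_2$, because the pairs are disjoint. The remaining term is $\mu^k$. By Lemma~\ref{lem:N}(ii),
\[
\Delta_{n,k}\leqslant C\big(\|T_k\|+\Delta_n+mn^{-3}\big)\;.
\]
For $k\geqslant3$, Lemmas~\ref{lem:stable} and~\ref{lem:chain} give $\|T_k\|\leqslant C\ell^2/r^2$. Also $mn^{-3}\leqslant r^{-2}$.

(ii) We have $|T_2|\leqslant\pi+\mu^2\preceq5\mu^2+\rho$ and $\|T_2\|\leqslant C\ell/r$. Decompose $\rho$ by Lemma~\ref{lem:N}(i) and apply Lemma~\ref{lem:N}(ii) to get the first inequality. The second follows in the same way from $\rho\leqslant\mu^2+|T_2|$, since $\|\rho\|\leqslant C\ell/r$ by Lemma~\ref{lem:shift}.
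\end{proof}

\subsection{Finite precision}\label{sec:discrete}
\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Remove from $V_n$ the points of $\mu$-measure zero. Since $\rho\{(x,y)\}\leqslant\mu\{y\}$, Lemma~\ref{lem:shift} gives
\[
\sum_{\substack{x,y\in V_n\\ y\leqslant x}}\frac{\rho\{(x,y)\}^2}{\mu\{x\}\mu\{y\}}
\leqslant\sum_{x\in V_n}\frac1{\mu\{x\}}\sum_{\substack{y\in V_n\\ y\leqslant x}}\rho\{(x,y)\}\leqslant\frac{N_n}{\lfloor r/L\rfloor}\;.
\]
The sum over $x\leqslant y$ has the same bound. The mass of $\rho$ outside $V_n^2$ is at most $2\pr(M_1\notin V_n)$. Thus $\cN(\rho)\leqslant CN_n\ell/r+2m\,\pr(M_1\notin V_n)$. Proposition~\ref{prop:reduction}(ii) and Theorem~\ref{thm:maxima} finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounded}]
In case (i), let $V_n$ consist of the grid points in $[-r^{1/2},r^{1/2}]$. Then $N_n=O(r^{1/2})$ and $m\,\pr(M_1\notin V_n)\leqslant n\,\pr(|X_0|>r^{1/2})\to0$.

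In case (ii), take the grid points in $[1,n^{2/\alpha}]$. Then $N_n=O(\log n)$ and $n\bar F(n^{2/\alpha})\to0$. Since $x_n\to\infty$, the probability $\pr(M_1<1)$ is negligible by \eqref{eq:floor}.
\end{proof}

\subsection{Exact values}\label{sec:density}
\begin{proposition}\label{prop:density}
Let Assumption~\ref{hyp:local} hold, and let $\eta<\delta/2$. For any Borel sets $B_k\subset\Rset^2$, which may depend on $n$,
\[
\Delta_n\leqslant C\bigg\{m\sum_{k=1}^{2L}k\,\pr\big((X_0,X_k)\notin B_k\big)+\frac1{r^2}\Big(\sum_{k=1}^{2L}k\,\chi_k\Big)^2+\frac\ell r\bigg\}\;,
\]
where $\chi_k^2$ is the integral of $c_k^2$ over $B_k\cap[x_n,\infty)^2$ with respect to $F\otimes F$.
\end{proposition}
\begin{proof}
Let $G(x)=\pr(M_1\leqslant x)$. By \eqref{eq:floor}, we may restrict all measures to coordinates in $[x_n,\infty)$. Almost surely there are no ties, since $F$ is continuous and the densities $c_k$ exist.

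\textit{Step 1: an upper bound on $\rho$.} On the event defining $\rho$, we have $(M_1,M_2)=(X_i,X_j)$ for some $r-L<i\leqslant r<j\leqslant r+L$. At most $k$ of these pairs have $j-i=k$. Keep only the constraints $X^*_{1,r-L-\ell}\leqslant X_i$ and $X^*_{r+L+\ell+1,2r}\leqslant X_j$, and apply \eqref{eq:mixing}. Lemma~\ref{lem:fill}, with constant $Y=x$, shows that $\pr(X^*_{1,r-L-\ell}\leqslant x)\leqslant2G(x)+O(n^{-4})$. Hence
\begin{align}\label{eq:rho-upper}
\rho(\rmd x,\rmd y)\preceq4G(x)G(y)\sum_{k=1}^{2L}k\,c_k(x,y)\,F(\rmd x)F(\rmd y)\;.
\end{align}

\textit{Step 2: a lower bound on $\mu$.} Fix $i\in[r/4,3r/4]$ and let $W^\pm=\{j:L<\pm(j-i)\leqslant L+\ell\}$. Apply Lemma~\ref{lem:fill} twice with $Z=Y=X_i$. Up to a mass $O(n^{-4})$,
\[
4\,\pr(X_i\in\rmd x,\ M_1=X_i)\geqslant\pr\big(X_i\in\rmd x,\ X^*_{I_1\setminus(W^-\cup W^+)}\leqslant x\big)\;.
\]
The set $I_1\setminus(W^-\cup W^+)$ consists of three intervals separated by gaps. By \eqref{eq:mixing}, the right side factorizes up to a negligible mass. The middle interval contributes at least $cF(\rmd x)$ by \eqref{eq:local}, because $L\leqslant\lfloor r^{\delta/2}\rfloor$. The product of the other two factors is at least $G(x)-\beta_\ell$. Summing over $i$, we obtain a constant $c'>0$ with
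\begin{align}\label{eq:mu-lower}
c'rG(x)F(\rmd x)\preceq\mu(\rmd x)\;.
\end{align}

\textit{Step 3.} Let $\lambda$ be the tensor square of the left side of \eqref{eq:mu-lower}. Then $\lambda=\lambda_1+\lambda_2$, with $0\leqslant\lambda_1\leqslant\mu^2$, $\lambda_2\geqslant0$ and $\|\lambda_2\|=O(n^{-3})$. Put $f=4(c'r)^{-2}\sum_{k\leqslant2L}kc_k\mathbf 1_{B_k}$. By \eqref{eq:rho-upper} and $G\leqslant1$, we have $\rho\preceq\zeta'+f\lambda$, where
\[
\|\zeta'\|\leqslant4\sum_{k=1}^{2L}k\,\pr\big((X_0,X_k)\notin B_k\big)\;,\qquad\int f^2\,\rmd\lambda\leqslant\frac C{r^2}\Big(\sum_{k=1}^{2L}k\chi_k\Big)^2\;.
\]
The $\mu^2$-density of $f\lambda_1$ has squared $L^2$ norm at most $\int f^2\,\rmd\lambda$. Moreover,
\[
m\int f\,\rmd\lambda_2\leqslant\int f^2\,\rmd\lambda+m^2\|\lambda_2\|\;,\qquad m^2n^{-3}\leqslant1/r\;.
\]
Lemma~\ref{lem:N}(ii) now bounds $\cN(\rho)$, and Proposition~\ref{prop:reduction}(ii) gives the result.
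\end{proof}

\begin{proof}[Proof of the bound in Theorem~\ref{thm:smooth}]
We may assume $\eta<\delta/2$. Take $B_k=\{(x,y):\bar F(x)\wedge\bar F(y)\geqslant n^{-2}\}$. By Proposition~\ref{prop:density} and \eqref{eq:copula},
\[
\Delta_n\leqslant C\big(mL^2n^{-2}+r^{-2}L^4n^{2\gamma}+\ell/r\big)\;.
\]
For small $\gamma$ this is $O(\ell/r)$. Apply Theorem~\ref{thm:maxima}.
\end{proof}

\section{Proofs III - Examples}\label{sec:proofs3}
We use the following standard fact; see \cite[Chapters 15 and 16]{MT}. Consider a Markov chain on $[0,\infty)$ with $\esp[X_1^s\mid X_0=z]\leqslant\lambda z^s+C$ for some $s>0$ and $\lambda<1$. Suppose that for each $R$ the transition densities from all $z\leqslant R$ are bounded away from zero on a common interval. Then the stationary chain is $\beta$-mixing at an exponential rate. The ARCH(1) and AR(1) chains below have both properties for small $s$.

\subsection{Gaussian series}
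\begin{proof}[Proof of Theorem~\ref{thm:smooth}(i)]
Standardize the series, and let $\varrho_k$ be its correlations. Mixing gives $\varrho_k\to0$. If $|\varrho_k|=1$ for some $k\geqslant1$, then $|\varrho_{jk}|=1$ for all $j$, which is impossible. Hence $\sup_{k\geqslant1}|\varrho_k|<1$.

A Gaussian integration gives $\iint c_k^2\,\rmd F\,\rmd F=(1-\varrho_k^2)^{-1}$, so \eqref{eq:copula} holds. For $k\neq0$ and $x>0$,
\[
\pr(X_k>x\mid X_0=x)=\bar F\Big(x\sqrt{(1-\varrho_k)/(1+\varrho_k)}\Big)\leqslant e^{-cx^2}\;.
\]
Since $\bar F(x)\geqslant e^{-x^2}$ for large $x$, a union bound gives \eqref{eq:local} for any $\delta<c$.
\end{proof}

\subsection{ARCH(1)}
\begin{proof}[Proof of Theorem~\ref{thm:smooth}(ii)]
After rescaling, the squares satisfy $X_j=A_j(1+X_{j-1})$. Here $A_j=aZ_j^2$, with $a>0$, i.i.d.\ standard normal $Z_j$ and $\esp\log A_1<0$. Let $\alpha>0$ solve $\esp A_1^\alpha=1$. By the Kesten--Goldie theorem \cite[Theorem 4.1]{Goldie}, $x^\alpha\bar F(x)$ has a finite positive limit. Write $\pr_z,\esp_z$ for the chain started at $z$.

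\textit{Moments.} Let $\lambda=\esp A_1^{\alpha/2}<1$. Under $\pr_z$, the variable $X_k-A_k\cdots A_1z$ is stochastically smaller than the stationary law. Hence
\begin{align}\label{eq:arch-moment}
\esp_z(1+X_k)^{\alpha/2}\leqslant C(\lambda^kz^{\alpha/2}+1)\;,\qquad k\geqslant0\;.
\end{align}

\textit{Densities.} The transition density from $z$ to $y$ is $y^{-1}\varphi(y/(1+z))$, where $\varphi(v)$ is a constant multiple of $v^{1/2}e^{-v/(2a)}$. The stationary density is therefore $f(y)=y^{-1}\esp\varphi(y/(1+X_0))$. The function $\varphi$ is positive and continuous on $(0,\infty)$, and $\varphi(v)\leqslant C(1\wedge v^{-2\alpha})$. With the tail asymptotics, this gives $cy^{-\alpha-1}\leqslant f(y)\leqslant Cy^{-\alpha-1}$ for large $y$.

Since also $\varphi(v)\leqslant Cv^{-\alpha/2}$, \eqref{eq:arch-moment} bounds the $k$-step density from $x\geqslant1$ to $y$ by $Cy^{-1}(x/y)^{\alpha/2}$. Thus, for large $x,y$ and all $k\geqslant1$,
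\[
c_k(x,y)\leqslant C(xy)^{\alpha/2}\leqslant C\{\bar F(x)\bar F(y)\}^{-1/2}\;.
\]
The integral in \eqref{eq:copula} is then $O(\log^2(1/t))$.

\textit{Local maxima.} There is $c_0>0$ such that, for large $y$,
\begin{align}\label{eq:forward}
\pr_z(X^*_{1,K}\leqslant y)\geqslant c_0\qquad\text{whenever }z\leqslant2y,\ K\leqslant y^{\alpha/4}\;.
\end{align}
Indeed, fix a small $t\in(0,1/3)$. On $\{A_1\leqslant t\}$ we have $X_1\leqslant3ty$. By \eqref{eq:arch-moment} and Markov's inequality, an exceedance of $y$ in the next $K$ steps then has conditional probability at most $C(t^{\alpha/2}+Ky^{-\alpha/2})\leqslant1/2$.

Now let $K=\lfloor\bar F(x)^{-1/5}\rfloor$ and $y=x/R$, where $R>1$ is fixed and $x$ is large. By stationarity and \eqref{eq:forward},
\[
\pr(X^*_{-K,-2}\leqslant y<X_{-1})=\pr(X^*_{-K+1,-1}\leqslant y<X_{-K})\geqslant c_0\,\pr(y<X_0\leqslant2y)\geqslant c_1\bar F(y)\;,
\]
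where $c_1$ does not depend on $R$. Choose $R$ so that $\bar F(x)\leqslant c_1\bar F(y)/2$ for large $x$. Then
\[
\pr(X^*_{-K,-1}\leqslant x,\ X_{-1}>x/R)\geqslant cx^{-\alpha}\;.
\]
On this event the transition density from $X_{-1}$ to $x$ is at least $c/x$. The future is controlled by \eqref{eq:forward} with $z=y=x$. Dividing by $f(x)\leqslant Cx^{-\alpha-1}$ gives \eqref{eq:local} with $\delta=1/5$.
\end{proof}

\subsection{AR(1)}
\begin{proof}[Proof of Theorem~\ref{thm:ar}]
Put $\upsilon_n=m/r^{2\alpha}=n/r^{1+2\alpha}$. By Theorem~\ref{thm:maxima}, it is enough to show that $\Delta_n\to0$ if and only if $\upsilon_n\to0$, and that $\Delta_n\to\infty$ if $\upsilon_n\to\infty$.

\textit{Densities.} For $1\leqslant k\leqslant\infty$, let $f_k$ be the density of $\sum_{0\leqslant j<k}a^j\xi_j$. It vanishes below $1$, and $f=f_\infty$ is the stationary density. If the sum equals $x$, then $a^j\xi_j\geqslant x/(2(j+1)^2)$ for some $j$. Conditioning on the other summands gives, uniformly in $k$,
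\[
f_k(x)\leqslant\sum_{j\geqslant0}\alpha a^{j\alpha}\Big(\frac{2(j+1)^2}x\Big)^{\alpha+1}\leqslant Cx^{-\alpha-1}\;.
\]
For $x\geqslant2$, the transition density from any $z\leqslant x/2$ to $x$ is at least $\alpha x^{-\alpha-1}$. Hence $f(x)\geqslant cx^{-\alpha-1}$ for large $x$, and
\[
f(x)\,\pr(X^*_{-K,K}\leqslant x\mid X_0=x)\geqslant\pr(X^*_{-K,-1}\leqslant x/2)\;\alpha x^{-\alpha-1}\;\pr(\xi_1\leqslant(1-a)x)^K\;.
\]
For $K=\lfloor\bar F(x)^{-1/2}\rfloor$, the first and last factors on the right tend to $1$. So Assumption~\ref{hyp:local} holds.

\textit{Upper bound.} For $x,x'\geqslant x_n$,
\[
c_k(x,x')=\frac{f_k(x'-a^kx)}{f(x')}\leqslant C\big(1+(a^kx)^{\alpha+1}\big)\;,
\]
because the numerator vanishes unless $x'-a^kx\geqslant1$. Let $y\geqslant1$ and $B_k=\{(x,x'):x\leqslant ya^{-k/2}\}$. Then $\pr((X_0,X_k)\notin B_k)\leqslant Ca^{k\alpha/2}y^{-\alpha}$, and
\[
\chi_k^2\leqslant C\,\esp\big[(1+(a^kX_0)^{\alpha+1})\ind{X_0\leqslant ya^{-k/2}}\big]\leqslant C(1+a^{k/2}y)\;.
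\]
Proposition~\ref{prop:density} gives $\Delta_n\leqslant C\{my^{-\alpha}+(y+L^4)/r^2+\ell/r\}$. The choice $y=(mr^2)^{1/(1+\alpha)}$ yields
\[
\Delta_n\leqslant C\upsilon_n^{1/(1+\alpha)}+o(1)\;.
\]

\textit{Lower bound.} Let $y=Rr^2$, where $R\geqslant R_0$ is fixed and $R_0$ is large. Since $\alpha\geqslant1/2$, the quantity $ry^{-\alpha}\leqslant R_0^{-\alpha}$ is small. The constants below do not depend on $R$. Put
\[
B=\{(x,x'):x>y,\ 1\leqslant x'-ax\leqslant2\}\;.
\]
Consider the event
\[
X^*_{1,r-1}\leqslant y\;,\qquad\xi_r>y\;,\qquad\xi_{r+1}\leqslant2\;,\qquad\max_{r+2\leqslant j\leqslant2r}\xi_j\leqslant(1-a)ay\;.
\]
It has probability at least $cy^{-\alpha}$. On it, $M_1=X_r$ and $M_2=X_{r+1}$, so $(M_1,M_2)\in B$. On the other hand, $\mu$ has a density bounded by $rf$, which gives
\[
\mu^2(B)\leqslant Cr^2y^{-2\alpha-1}=Cy^{-2\alpha}/R\;.
\]
Thus $T_2(B)\geqslant cy^{-\alpha}$ for large $n$. Inserting these estimates in \eqref{eq:set} and multiplying by $y^\alpha$, we get $c\leqslant\Delta_nR^\alpha/\upsilon_n+C(\Delta_n/R)^{1/2}$. Therefore
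\[
\Delta_n\geqslant c\min\{\upsilon_nR^{-\alpha},R\}\qquad\text{for large }n\;.
\]
So $\Delta_n\to0$ forces $\upsilon_n\to0$. If $\upsilon_n\to\infty$, then $\liminf\Delta_n\geqslant cR$ for every $R\geqslant R_0$, and hence $\Delta_n\to\infty$.
\end{proof}

\end{document}
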